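# TIGHT WORK–DEPTH TRADE-OFFS FOR PARALLEL SAMPLING OF LIPSCHITZ WORLD ACTION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel samplers for World Action Models (WAMs) save rounds by spending extra model evaluations. DASH, for example, reports 1.61 evaluations per denoising step. We determine what such overhead can buy in the worst case. Consider $T$ uniform Euler steps of a bounded velocity field that has a fixed Lipschitz constant in the state and is $\alpha$-Hölder in the noise level, $0\le\alpha\le1$. Allow $IT$ evaluations in $R$ rounds, where $I$ is fixed, $k<I<k+1$ for an integer $k\ge0$, and $C\log T/\log\log T\le R\le cT$.

For deterministic samplers, the optimal deviation from the sequential action is $\Theta(T^{-\alpha}R^{-k})$ when the video dimension is at least $(2k+1)T$. For randomized samplers and video dimension at least $k$, the smallest expected size of an always-valid error certificate is $\Theta(T^{-\alpha}(RT)^{-k/2})$. Without a certificate, the optimal expected deviation is smaller by a further factor $\sqrt T$. In particular, when $1<I<2$ and the video dimension is at least $3T$, deviation $T^{-\alpha-1}$ takes $\Omega(T)$ rounds deterministically and $O(\log T/\log\log T)$ rounds with randomization. The results are asymptotic in $T$, with constants depending on the Lipschitz constant, $I$, $\alpha$ and the action dimension.

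## 1 INTRODUCTION

A WAM produces an action chunk by denoising video and action states together. DASH (Anonymous, 2027) shortens this computation by running Picard iteration on a window of denoising positions. Its Theorem 7 bounds the deviation of the final action from the sequential one by a score computed during sampling. Its Appendix E reports the price as *algorithm inefficiency*, the number of model evaluations divided by the number of denoising steps. The measured value is 1.61.

This raises a question that bounds on rounds alone cannot answer. With a fixed number of GPUs, an inefficiency of $I$ divides the attainable speedup by $I$, so even logarithmic overhead is costly. How small can the action deviation, or a certificate for it, be made at a given inefficiency and depth?

We answer this up to constant factors. The optimal rate depends on a fixed non-integer $I$ only through $k=\lfloor I\rfloor$, the number of complete passes that the budget pays for. A deterministic pass with window width $p$ gains a factor $p/T$, because the $p$ velocity errors in a window can all point the same way. Evaluating a small random fraction of the positions in advance removes the systematic part of these errors, and the gain becomes $\sqrt p/T$. No sampler can improve on this. Our contributions are as follows:

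- We give a sampler that initializes windows by **random probing**. It uses $k+\theta$ evaluations per step, for any fixed $\theta>0$, and retains a certificate of the kind used by DASH.
- We prove matching lower bounds for **all randomized samplers**, with or without certificates. For $I<2$, one video coordinate and one action coordinate suffice.
- We prove the matching bound for **all deterministic samplers** when the video dimension is of order at least $T$. It applies to every deterministic change to the initialization, weights or acceptance rule of DASH.

## 2 RELATED WORK

**Parallel Sampling and Its Limits.** Shih et al. (2023) introduced sliding-window Picard sampling and measured its algorithm inefficiency. Shen & Lee (2019), Chen et al. (2024), Gupta et al. (2024) and Zhou & Sugiyama (2025) obtain polylogarithmic depth under smoothness assumptions. They iterate repeatedly over a time grid, and the randomized methods among them choose the grid points at random. Xun & Price (2026) bound the number of score queries from below. Kou & Wang (2026) and Dogariu (2026) prove round lower bounds for diffusion and log-concave sampling. Li et al. (2026) separate randomized from deterministic schedules for samplers that reveal coordinates. These works concern approximation of a distribution. We know of no earlier lower bound on fidelity to a given sequential run that resolves the number of evaluations per step.

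**Randomized and Time-Parallel Integration.** The case $k=0$ of our theorem has the classical form for initial value problems, where randomization gains the square root of the number of evaluations (Kacewicz, 2006; Heinrich & Milla, 2008). Our contribution is $k\ge1$, where a sequential solver would be exact and the error comes from the limit on rounds. Parareal (Lions et al., 2001) also loses efficiency with each pass, and Pentland et al. (2021) randomize its initial values.

Several of our tools are borrowed. Probing combines multilevel Monte Carlo and multilevel Picard iteration (Heinrich, 1998; E et al., 2021) with stored evaluations as control variates (Johnson & Zhang, 2013). The certificate is the scalar form of Theorem 7 of DASH. The deterministic adversary chooses fresh orthogonal directions, a standard device in oracle complexity (Nemirovski & Yudin, 1983). Woodworth & Srebro (2016) use it to separate deterministic from randomized finite-sum optimization.

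## 3 PRELIMINARIES

**Sequential Reference.** A state is $X=(V,A)\in\mathbb R^D\times\mathbb R^d$. As in DASH, the video norm $\|\cdot\|_v$ is the root mean square and the action norm $\|\cdot\|_a$ is the maximum norm, with the action scales absorbed into the coordinates. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|_v$ and set $\|X\|=\max\{\|V\|_v,\|A\|_a\}$.

Fix the conditioning and the initial noise, and translate so that $X_0^*=0$. With the sign of the step absorbed into the velocity $f_i$, the reference trajectory is

$$X_i^*=X_{i-1}^*+\tfrac1T f_i(X_{i-1}^*),\qquad i=1,\dots,T. \tag{1}$$

**Assumption 1 (Admissible fields).** *For known $L>0$ and $\alpha\in[0,1]$, all states $X,X'$ and all positions $i\ne l$ satisfy*

$$\|f_i(X)-f_i(X')\|\le L\|X-X'\|,\qquad \|f_i(X)\|\le1,\qquad \|f_i(X)-f_l(X)\|\le2\Big(\frac{|i-l|}{T}\Big)^{\alpha}.$$

The first condition is a global version of the sensitivity assumption of DASH, with $L$ bounding the row sums of its $2\times2$ matrices. For $\alpha=0$ the third condition follows from the second. This is the case without regularity in the noise level, as in the analysis of DASH.

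**Samplers and Guarantees.** A query $(i,X)$ returns $f_i(X)$. An *$(I,R)$-sampler* makes at most $IT$ queries in at most $R$ rounds and outputs an action $\widehat A$. The queries of a round may depend arbitrarily on earlier answers. Computation between rounds is free. We consider three quantities, each an infimum over $(I,R)$-samplers of a supremum over admissible fields:

- $\mathcal E_{\rm det}$ measures $\|\widehat A-A_T^*\|_a$ for samplers that use no coins.
- $\mathcal E_{\rm cert}$ measures $\mathbb E\,\Gamma$ for randomized samplers that also output a certificate $\Gamma$. We require $\|\widehat A-A_T^*\|_a\le\Gamma$ for every admissible field and every outcome of the coins.
- $\mathcal E_{\rm rand}$ measures $\mathbb E\|\widehat A-A_T^*\|_a$ for arbitrary randomized samplers.

Clearly $\mathcal E_{\rm rand}\le\mathcal E_{\rm cert}\le\mathcal E_{\rm det}$. Given the initial noise, DASH is deterministic.

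## 4 METHOD

### 4.1 Problem Formulation

We estimate the reference velocities $w_i=f_i(X_{i-1}^*)$. A *table* is a possibly random sequence $y=(y_1,\dots,y_T)$ of such estimates. Its path and its error are

$$P_i(y)=\frac1T\sum_{l\le i}y_l,\qquad \delta(y)=\max_i\|y_i-w_i\|_{L^2},$$

where $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Note that $P_i(w)=X_i^*$.

Two of our three procedures evaluate only a small fraction $\theta\in(0,1)$ of the positions. Let $J=O(\log T/\log\log T)$ be the least integer with $J!\ge T^2$, and set

$$s=\lceil8/\theta\rceil,\qquad s_j=\min\{T,\ s\lceil\sqrt{j!}\,\rceil\},\qquad 0\le j<J.$$

Stage $j$ divides the positions into consecutive *strata* of length $s_j$, the last possibly shorter. The stages run in the order $j=J-1,\dots,0$. Each takes one round and makes one query per stratum. Since $\sum_j(j!)^{-1/2}<4$, all stages together make at most $4T/s+J\le\theta T$ queries for large $T$.

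### 4.2 Coarse Start

Set $z^J=0$. At stage $j$, let $\xi$ be the first position of a stratum $S$, and set

$$z_i^j=f_\xi\big(P_{\xi-1}(z^{j+1})\big)\qquad\text{for all }i\in S. \tag{2}$$

The output $z^0$ has error $O(T^{-\alpha})$.

### 4.3 Random Probing

Given a table $y$, set $z^J=y$. At stage $j$, draw a fresh uniform position $\xi$ from each stratum $S$, independently, and set

$$z_\xi^j=y_\xi+|S|\Big[f_\xi\big(P_{\xi-1}(z^{j+1})\big)-y_\xi\Big],\qquad z_i^j=y_i\quad\text{for }i\in S\setminus\{\xi\}. \tag{3}$$

The output is $z=z^0$. Its individual entries need not be better than those of $y$, but their errors cancel. Over an interval of length $p$ they sum to $O(\sqrt p\,\delta(y))$, whereas those of $y$ may sum to $p\,\delta(y)$.

### 4.4 Sweep and Certificate

Given a table $z$, divide the positions into consecutive windows of width $p$, the last possibly shorter. Process the windows in order, one per round, to build a new table $y'$. For every position $i$ in the window with anchor $b$, that is, the window starting at $b+1$, set

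$$Y_i=P_b(y')+\frac1T\sum_{l=b+1}^{i-1}z_l,\qquad y_i'=f_i(Y_i). \tag{4}$$

This is one Picard round per window, with $z$ taking the place of the anchor velocity in the extrapolation step of DASH. A sweep uses $T$ queries and $\lceil T/p\rceil$ rounds. It also yields the certificate

$$\Gamma=\frac{Le^L}{T}\sum_{i=1}^T\|Y_i-P_{i-1}(y')\|. \tag{5}$$

For $k<I<k+1$, take $\theta=(I-k)/(k+2)$. Our three samplers begin with the coarse start and continue as follows.

- The **deterministic** sampler performs $k$ sweeps, each using the preceding table.
- The **certified** sampler performs $k$ repetitions of probing followed by a sweep.
- The **uncertified** sampler runs the certified one and then probes once more.

Each outputs the action part of $P_T$ of its last table.

## 5 OPTIMALITY

### 5.1 Matching Bounds

**Theorem 1 (Optimal action deviation).** *Fix $L>0$, $\alpha\in[0,1]$, $d\ge1$, an integer $k\ge0$ and $I\in(k,k+1)$. There are $c,C>0$, depending only on these parameters, such that the following rates hold for $T\ge C$ and $C\log T/\log\log T\le R\le cT$. The implied constants depend only on the same parameters, and the upper bounds hold for every $D$.*

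| Guarantee | Optimal rate | Lower bound holds for |
|---|---|---|
| $\mathcal E_{\rm det}$ | $\Theta\big(T^{-\alpha}R^{-k}\big)$ | $D\ge(2k+1)T$ |
| $\mathcal E_{\rm cert}$ | $\Theta\big(T^{-\alpha}(RT)^{-k/2}\big)$ | $D\ge k$ |
| $\mathcal E_{\rm rand}$ | $\Theta\big(T^{-\alpha-1/2}(RT)^{-k/2}\big)$ | $D\ge k$ |

Appendix C proves the upper bounds, and Appendices D and E prove the lower bounds. The lower bounds share one idea. When there are few rounds, most positions are queried together with many earlier positions whose velocities are equally uncertain. Such a query misses the reference state, so it resolves only one level of a nested uncertainty. We build $k+1$ levels. With $I<k+1$, the last level stays unresolved at a constant fraction of the positions.

### 5.2 Consequences

The following statements are proved in Appendix F. Throughout, $L$, $\alpha$ and $d$ are fixed and $T$ is large.

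**Q1: What is possible at the inefficiency reported for DASH?**

The value 1.61 corresponds to $k=1$. No deterministic rule that stays within this budget can guarantee a deviation below order $T^{-\alpha}/R$. Probing gives a certificate of order $T^{-\alpha}/\sqrt{RT}$, even at inefficiency 1.01. Without a certificate, the gap in depth is exponential.

**Corollary 2.** *Fix $1<I<2$ and let $D\ge3T$. A deterministic sampler needs $\Omega(T)$ rounds to guarantee deviation $T^{-\alpha-1}$. A randomized sampler achieves this deviation in expectation in $O(\log T/\log\log T)$ rounds.*

**Q2: How many processors can be used at a fixed efficiency?**

**Corollary 3.** *Take the parameters and dimension conditions of Theorem 1, and let $C\le p\le cT\log\log T/\log T$ for suitable constants. Allow $p$ queries per round and $IT/p$ rounds, so that the speedup in rounds is at least $p/I$. The three optimal rates are then*

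$$T^{-\alpha}(p/T)^k,\qquad T^{-\alpha}(\sqrt p/T)^k,\qquad T^{-\alpha-1/2}(\sqrt p/T)^k.$$

Within this range and for $k\ge1$, randomization therefore squares the number of processors usable at a given efficiency and certificate size, up to constants.

**Q3: How much overhead does polylogarithmic depth require?**

**Corollary 4.** *Fix $\gamma>0$ and $b\ge2$, let $D\ge T^2$, and allow $(\log T)^b$ rounds. The least inefficiency with which a deterministic sampler guarantees deviation $T^{-\alpha-\gamma}$ is $\Theta(\log T/\log\log T)$. With randomization, any fixed $I>\lceil2\gamma\rceil$ gives an expected certificate of at most this size.*

## 6 CONCLUSION

For bounded Lipschitz fields and fixed non-integer inefficiency, we determined the optimal action deviation up to constants, over the ranges of depth and dimension in Theorem 1. Each complete pass gains a factor $1/R$ deterministically and $1/\sqrt{RT}$ with randomization. A fixed-width sweep from a coarse start already attains the deterministic rate. To improve on that rate in the worst case, a sampler must randomize, and random probing attains the full improvement available.

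# APPENDIX

## A LIMITATIONS

Our constants grow rapidly with $L$. The results do not predict wall-clock gains at the ten steps used in many DASH experiments, and we report no experiments. The lower bounds are worst-case for each fixed initial noise. Their fields satisfy Assumption 1, but we do not claim that they are exact flow-matching velocities of a data distribution. As in DASH, accuracy is measured against the discrete reference, and the certificate needs a valid Lipschitz bound. Theorem 1 does not settle integer values of $I$, depths outside its range, or the deterministic rate in small video dimension.

## B NOTATION AND TOOLS

The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between occurrences. We use three standard inequalities.

**Sums of independent vectors.** Independent centered vectors in $\mathbb R^d$, $d\ge3$, satisfy $\mathbb E\|\sum Z_n\|_\infty^2\le2e\log d\sum\mathbb E\|Z_n\|_\infty^2$ (Dümbgen et al., 2010). The video norm is Euclidean. Hence independent centered states satisfy

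$$\mathbb E\Big\|\sum_nZ_n\Big\|^2\le\kappa\sum_n\mathbb E\|Z_n\|^2,\qquad\kappa=1+2e\log\max\{d,3\}. \tag{6}$$

**Anticoncentration.** Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let $t_1,\dots,t_m\ge t>0$. Every half-open interval $H$ of length $2t$ satisfies (Erdős, 1945)

$$\Pr\Big[\sum_nt_n\sigma_n\in H\Big]\le2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}. \tag{7}$$

**Khintchine's inequality.** For the same signs and any real $x$,

$$\mathbb E\Big|x+\sum_nt_n\sigma_n\Big|\ge\mathbb E\Big|\sum_nt_n\sigma_n\Big|\ge\Big(\tfrac13\sum_nt_n^2\Big)^{1/2}. \tag{8}$$

## C ANALYSIS OF THE SAMPLERS

**Lemma 5 (Stage recursion).** *Suppose nonnegative numbers $x_j(i)$, for $0\le j\le J$ and $1\le i\le T$, satisfy $x_J(i)\le M$ and*

$$x_j(i)\le a\sqrt{j!}+\frac BT\sum_{l<i}x_{j+1}(l)\qquad(j<J).$$

*Then $x_0(i)$ and $x_1(i)$ are at most $C_B(a+M/T)$, where $C_B$ depends only on $B$.*

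*Proof.* Applying the operation $\sum_{l<i}$ to the constant sequence 1 a total of $n$ times gives $\binom{i-1}n\le T^n/n!$. Thus, for $h\in\{0,1\}$,

$$x_h(i)\le a\sum_{n\ge0}\sqrt{(n+h)!}\,\frac{B^n}{n!}+M\frac{B^{J-h}}{(J-h)!}.$$

The series converges because $(n+1)!\le2^nn!$. The coefficient of $M$ is at most $J\max\{1,B\}^J/J!\le C_B/\sqrt{J!}\le C_B/T$. □

**Lemma 6 (Coarse start).** *The output of Eq. (2) satisfies $\delta(z^0)\le CT^{-\alpha}$.*

*Proof.* Let $\xi$ be the first position of the stage-$j$ stratum containing $i$. Since $\|X_{i-1}^*-X_{\xi-1}^*\|\le s_j/T\le1$, Assumption 1 gives

$$\|w_i-w_\xi\|\le(2+L)(s_j/T)^\alpha\le2s(2+L)T^{-\alpha}\sqrt{j!}.$$

Put $x_j(i)=\|z_i^j-w_i\|$. Because $\xi\le i$,

$$\|z_i^j-w_\xi\|\le L\|P_{\xi-1}(z^{j+1})-X_{\xi-1}^*\|\le\frac LT\sum_{l<i}x_{j+1}(l).$$

Add the two bounds and apply Lemma 5 with $M=1$. □

**Lemma 7 (Probing).** *If $\delta(y)\le\delta$, the output $z$ of Eq. (3) satisfies, for every fixed interval $H$ of positions,*

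$$\Big\|\frac1T\sum_{i\in H}(z_i-w_i)\Big\|_{L^2}\le C\delta\,\frac{\sqrt{|H|}}T.$$

*Proof.* Put $x_j(i)=\|P_{i-1}(z^j)-X_{i-1}^*\|_{L^2}^2$, so that $x_J(i)\le\delta^2$. Fix a stage $j$ and define $g_i=f_i(P_{i-1}(z^{j+1}))$ for all $i$. Then $\|g_i-w_i\|_{L^2}^2\le L^2x_{j+1}(i)$.

Condition on everything before this stage. For a stratum $S$ with sampled position $\xi$, let $Z_S=|S|\mathbf 1\{\xi\in H\}(g_\xi-y_\xi)$. Its conditional mean is $\bar Z_S=\sum_{i\in S\cap H}(g_i-y_i)$, so

$$\sum_{i\in H}(z_i^j-w_i)=\sum_{i\in H}(g_i-w_i)+\sum_S(Z_S-\bar Z_S).$$

By Cauchy–Schwarz, the first sum has second moment at most $|H|L^2\sum_{i\in H}x_{j+1}(i)$.

The terms of the second sum are conditionally independent and centered. Each has conditional second moment at most $4s_j\sum_{i\in S\cap H}\|g_i-y_i\|^2$. By Eq. (6), the second sum has second moment at most

$$8\kappa s_j\sum_{i\in H}\big(\delta^2+L^2x_{j+1}(i)\big).$$

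Using $|H|,s_j\le T$ and writing $B=(2+16\kappa)L^2$, we obtain

$$\Big\|\frac1T\sum_{i\in H}(z_i^j-w_i)\Big\|_{L^2}^2\le\frac{16\kappa s_j|H|\delta^2}{T^2}+\frac BT\sum_{i\in H}x_{j+1}(i). \tag{9}$$

Taking $H=\{1,\dots,i-1\}$ gives the hypothesis of Lemma 5, with $a=32\kappa s\delta^2/T$ and $M=\delta^2$. Hence $x_1(i)\le C\delta^2/T$ for all $i$. Substituting this into Eq. (9) with $j=0$ proves the claim for every $H$. □

**Lemma 8 (Sweep).** *For any table $z$, a sweep satisfies $\|P_T(y')-X_T^*\|\le\Gamma$ on every run. Suppose also that $\|T^{-1}\sum_{i\in H}(z_i-w_i)\|_{L^2}\le\Delta$ for every interval $H$ of length at most $p$. Then*

$$\delta(y')\le Le^L\Delta,\qquad\mathbb E\,\Gamma\le L(1+L)e^{2L}\Delta.$$

*Proof.* Put $u_i=\|P_i(y')-X_i^*\|$. Eqs. (1) and (4) give

$$u_i\le u_{i-1}+\frac LT\|Y_i-X_{i-1}^*\|\le\Big(1+\frac LT\Big)u_{i-1}+\frac LT\|Y_i-P_{i-1}(y')\|.$$

Unrolling from $u_0=0$ gives $u_T\le\Gamma$.

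Next put $\rho_i=\|Y_i-X_{i-1}^*\|_{L^2}$, so that $\|y_i'-w_i\|_{L^2}\le L\rho_i$. Eq. (4) gives $\rho_i\le\Delta+(L/T)\sum_{l<i}\rho_l$. By induction, $\rho_i\le(1+L/T)^{i-1}\Delta\le e^L\Delta$, which bounds $\delta(y')$. Finally,

$$\mathbb E\|Y_i-P_{i-1}(y')\|\le\rho_i+\delta(y')\le(1+L)e^L\Delta.\qquad\square$$

**Theorem 9 (Upper bounds).** *Let $k<I<k+1$, $T\ge C$ and $1\le p\le T$. The samplers of Section 4 use at most $IT$ queries and $k\lceil T/p\rceil+(k+2)J$ rounds. The deterministic deviation, the expected certificate and the expected uncertified deviation are respectively at most*

$$CT^{-\alpha}(p/T)^k,\qquad CT^{-\alpha}(\sqrt p/T)^k,\qquad CT^{-\alpha-1/2}(\sqrt p/T)^k.$$

*Proof.* There are $k$ sweeps and at most $k+2$ staged procedures. They use at most $kT+(k+2)\theta T=IT$ queries and the stated number of rounds.

The initial error is at most $CT^{-\alpha}$ by Lemma 6. A table of error $\delta$ satisfies the hypothesis of Lemma 8 with $\Delta=\delta p/T$. After probing, Lemma 7 improves this to $\Delta=C\delta\sqrt p/T$. Induction over the $k$ sweeps proves the first two bounds, using $\|P_T(y)-X_T^*\|_{L^2}\le\delta(y)$ for the first. When $k=0$, the bound of Lemma 6 serves as the certificate.

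The last table of the certified sampler has error at most $CT^{-\alpha}(\sqrt p/T)^k$. Lemma 7 with $H=\{1,\dots,T\}$ then gives the third bound. □

## D LOWER BOUND FOR RANDOMIZED SAMPLERS

Let $0<I<k+1$ and $D\ge k$, and put $\beta=1-I/(k+1)$. For $k\ge1$, set

$$\eta=\frac{\beta}{4k(k+1)},\qquad m=\Big\lfloor\frac{\beta T}{4kR}\Big\rfloor,\qquad q=\min\Big\{\frac12,\frac{\eta L\sqrt m}{8T}\Big\}.$$

We assume $R\le cT$, with $c$ small enough that $m\ge4/\eta^2$. Then $q\ge c(RT)^{-1/2}$. Define amplitudes $a_j=\frac12T^{-\alpha}q^j$ and spacings $\lambda_j=2a_j/L$. For $k=0$, only $a_0=\frac12T^{-\alpha}$ is needed.

**The random field.** Let $X^{(0)},\dots,X^{(k-1)}$ be the coordinates of $V$ along $k$ orthonormal directions. Let $X^{(k)}$ be the first action coordinate. Draw independent uniform signs $\sigma_{i,0}$ and $\sigma_{i,j,n}$, for $1\le i\le T$, $1\le j\le k$ and $n\in\mathbb Z$. We call the second index the *level*. Let $\psi_{i,j}$ be the piecewise linear function with $\psi_{i,j}(n)=\sigma_{i,j,n}$ at the integers. Set

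$$f_i^{(0)}(X)=a_0\sigma_{i,0},\qquad f_i^{(j)}(X)=a_j\,\psi_{i,j}\big(X^{(j-1)}/\lambda_j\big)\quad(1\le j\le k), \tag{10}$$

with all remaining components zero.

Each component with $j\ge1$ is an $L$-Lipschitz function of a different video coordinate, so $f_i$ is $L$-Lipschitz. Also $\|f_i\|\le(\sum_ja_j^2)^{1/2}\le T^{-\alpha}$, which implies the other two conditions of Assumption 1. Every realization is therefore admissible.

**Pivots.** The *pivot* $(i,0)$ is the sign $\sigma_{i,0}$. For $j\ge1$, the pivot $(i,j)$ is $\sigma_{i,j,n}$, where $n$ is the integer nearest to $X_{i-1}^{*(j-1)}/\lambda_j$, with ties rounded up. The field is triangular, which gives the following property.

**(P)** *The signs below level $j$ determine which signs are the level-$j$ pivots. Given the signs below level $j$, the coordinate $X_i^{*(j)}$ is a linear function of the level-$j$ signs. In this function, each pivot $(l,j)$ with $l\le i$ has coefficient at least $a_j/(2T)$.*

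**Exposure.** We say that a query $(i,X)$ *exposes* $\sigma_{i,0}$ and, for each $j\ge1$, the two signs $\sigma_{i,j,\nu}$ and $\sigma_{i,j,\nu+1}$, where $\nu=\lfloor X^{(j-1)}/\lambda_j\rfloor$. The exposed signs determine the answer. We record them in the transcript.

Fix the coins of the sampler and all signs outside one level. Whether a given transcript occurs then depends only on the signs of that level which it exposes. Conditionally on the transcript, the unexposed signs of that level are therefore still independent and uniform.

Call position $i$ *open* if the pivot $(i,k)$ is never exposed. Let $N$ be the number of open positions.

**Lemma 10 (Many positions stay open).** *Every $(I,R)$-sampler satisfies $\mathbb EN\ge\beta T/2$.*

*Proof.* For $1\le j\le k$, call position $i$ *$j$-lucky* if some round exposes the pivot $(i,j)$ while the pivot $(i,j-1)$ was unexposed at the start of that round.

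Suppose $i$ is neither open nor lucky at any level. Then its $k+1$ pivots are first exposed in strictly increasing rounds, so it receives at least $k+1$ queries. At most $IT/(k+1)=(1-\beta)T$ positions do so. It remains to show that the expected number of lucky positions is at most $\beta T/2$. For $k=0$ there are none.

Fix $j\ge1$ and a round $r$. Condition on the coins, the signs outside level $j-1$, and the transcript before round $r$. This determines the queries of round $r$. By (P), it also determines the set $U$ of positions whose level-$(j-1)$ pivot is still unexposed. Only positions in $U$ can become $j$-lucky in this round. We count the $m$ smallest elements of $U$ as lucky outright.

Consider a query at any other $i\in U$. It exposes the pivot $(i,j)$ only if

$$X_{i-1}^{*(j-1)}\in\big[(\nu-\tfrac12)\lambda_j,\ (\nu+\tfrac32)\lambda_j\big),$$

where $\nu$ is determined by the query. This interval has length $4qa_{j-1}/L$, so it is covered by at most $4qT/L+1$ half-open intervals of length $a_{j-1}/T$.

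By (P), $X_{i-1}^{*(j-1)}$ contains at least $m$ unexposed pivots with coefficients at least $a_{j-1}/(2T)$. Condition on all signs other than $m$ of these and apply Eq. (7). The query exposes the pivot $(i,j)$ with probability at most

$$\frac{4qT/L+1}{\sqrt m}\le\frac\eta2+\frac\eta2=\eta.$$

Summing over queries, rounds and levels bounds the expected number of lucky positions by

$$k(mR+\eta IT)\le\frac{\beta T}4+\frac{\beta T}4.\qquad\square$$

**Theorem 11 (Randomized lower bounds).** *Let $0<I<k+1$ and $D\ge k$. There is $c=c(k,I,L)>0$ such that, for $1\le R\le cT$,*

$$\mathcal E_{\rm cert}\ge cT^{-\alpha}(RT)^{-k/2},\qquad\mathcal E_{\rm rand}\ge cT^{-\alpha-1/2}(RT)^{-k/2}.$$

*Proof.* Run the sampler on the random field (10). Condition on its coins, the signs below level $k$, and the final transcript. Then condition also on all level-$k$ signs other than the $N$ unexposed pivots. The output is now fixed. By (P), the first coordinate of $A_T^*$ equals

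$$x+\sum_{n=1}^Nt_n\sigma_n,\qquad t_n\ge\frac{a_k}{2T},$$

where $x$ and the $t_n$ are fixed and the $\sigma_n$ are independent uniform signs.

Setting all these signs to $+1$, or all to $-1$, gives two admissible fields with the same transcript. Their terminal actions differ by at least $Na_k/T$. A certificate valid for both has $\Gamma\ge Na_k/(2T)$. Lemma 10 gives $\mathbb E\,\Gamma\ge\beta a_k/4$.

For an arbitrary sampler, Eq. (8) bounds the conditional expected deviation from below by

$$\frac{a_k\sqrt N}{2\sqrt3\,T}\ge\frac{a_kN}{2\sqrt3\,T^{3/2}}.$$

By Lemma 10, the expected deviation is at least $\beta a_k/(4\sqrt{3T})$.

Both bounds hold on average over the field, so each holds for some admissible field. Finally, $a_k\ge cT^{-\alpha}(RT)^{-k/2}$. □

**Scope of the construction.** For $k=1$, the only nonzero sensitivity is that of the action velocity to the video state. Two rounds over all positions solve this instance exactly. The obstruction therefore comes entirely from having fewer than two evaluations per position.

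## E LOWER BOUND FOR DETERMINISTIC SAMPLERS

The constants below are explicit, so $k$ may grow with $T$.

**Theorem 12 (Deterministic lower bound).** *Let $0<I<k+1$ and $\beta=1-I/(k+1)$. Suppose $R\ge1$, $2kR\le\beta T$ and $D\ge IT+kR$. Then*

$$\mathcal E_{\rm det}\ge\frac\beta4\,T^{-\alpha}\min\Big\{\frac12,\frac{\beta L}{4kR}\Big\}^k,$$

*where the last factor is 1 for $k=0$.*

*Proof.* For $k\ge1$, set $m=\lfloor\beta T/(2kR)\rfloor\ge1$ and $q=\min\{1/2,Lm/T\}$. Then $q\ge\min\{1/2,\beta L/(4kR)\}$. Put $a_j=\frac12T^{-\alpha}q^j$. For $k=0$, only $a_0=\frac12T^{-\alpha}$ is used. We answer the queries adaptively and then exhibit two fields consistent with all answers.

*Directions and batches.* After the queries of round $r$ are submitted, choose unit video vectors $u_{0,r},\dots,u_{k-1,r}$. Choose them orthogonal to each other, to all earlier such vectors, and to the video parts of all queries so far. The bound on $D$ makes this possible.

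Let $r_0(i)<r_1(i)<\cdots$ be the rounds in which position $i$ is queried, and let $h(i)$ be their final number. Every position is *0-ready*. For $0\le j<k$, let the batch $B_{j,r}$ consist of the $j$-ready positions with $r_j(i)=r$. All but the $m$ smallest elements of $B_{j,r}$ become *$(j+1)$-ready*. Each batch $B_{j,r}$ is known once round $r$ is submitted.

For a $j$-ready position $i$, define

$$\varphi_{i,0}(X)=a_0,\qquad\varphi_{i,j}(X)=\min\Big\{a_j,\ L\max\{0,\langle V,u_{j-1,r_{j-1}(i)}\rangle\}\Big\}\quad(j\ge1).$$

By orthogonality, for $j\ge1$,

$$\varphi_{i,j}\text{ vanishes at every query made in a round }r\le r_{j-1}(i). \tag{11}$$

*Answers.* A query $(i,X)$ in round $r$ receives action velocity zero and video velocity

$$\sum_{(j,r'):\ r'\le r,\ i\in B_{j,r'}}\varphi_{i,j}(X)\,u_{j,r'}.$$

*Two consistent fields.* After the run, call $i$ *open* if $h(i)\le k$ and $i$ is $h(i)$-ready. Define $f^+$ and $f^-$ as follows. Their video velocity is the sum above without the restriction $r'\le r$. Their first action coordinate is $\pm\varphi_{i,h(i)}(X)$ at open positions and zero elsewhere. The other action coordinates are zero.

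Consider a query at $i$ in round $r$. A video term omitted from its answer has $r<r_j(i)$. Since $r$ is one of the rounds of $i$, this forces $j\ge1$ and $r\le r_{j-1}(i)$. The term therefore vanishes by Eq. (11). Likewise $h(i)\ge1$ and $r\le r_{h(i)-1}(i)$, so the action term vanishes. Both fields thus agree with every answer.

At each position, the video terms read orthonormal directions and write to orthonormal directions. Hence $f_i^\pm$ is $L$-Lipschitz. As before, $\|f_i^\pm\|\le T^{-\alpha}$, so both fields are admissible.

*The reference trajectories.* The two fields have the same video trajectory. We claim that $\varphi_{i,j}(X_{i-1}^*)=a_j$ for every $j$-ready position $i$. This is immediate for $j=0$. Suppose it holds for $j$, and let $i\in B_{j,r}$ be $(j+1)$-ready. Then

$$\langle V_{i-1}^*,u_{j,r}\rangle=\frac1T\sum_{l<i,\ l\in B_{j,r}}a_j\ge\frac{ma_j}T\ge\frac{a_{j+1}}L,$$

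which proves the claim for $j+1$.

*Counting.* At most $(1-\beta)T$ positions have $h(i)\ge k+1$. Any other position that is not open is among the $m$ smallest elements of some batch. There are at most $kRm\le\beta T/2$ of these. So at least $\beta T/2$ positions are open, and each contributes at least $a_k/T$ in absolute value to the terminal action.

The first action coordinates under $f^\pm$ are therefore $\pm t$ with $t\ge\beta a_k/2$. The sampler gives the same output for both fields, so it errs by at least $t$ on one of them. □

## F PROOFS OF THE MAIN STATEMENTS

*Proof of Theorem 1.* The lower bounds are Theorems 11 and 12, using $IT+kR\le(2k+1)T$. For the upper bounds with $k\ge1$, apply Theorem 9 with $p=\lceil4kT/R\rceil\le(4k+1)T/R$. The number of rounds is at most $R/4+k+(k+2)J\le R$. For $k=0$, take $p=1$. □

*Proof of Corollary 2.* Apply Theorem 12 with $k=1$. Either $R>\beta T/2$, or the deviation is at least $cT^{-\alpha}/R$. In both cases, deviation $T^{-\alpha-1}$ forces $R=\Omega(T)$. Theorem 1 gives $\mathcal E_{\rm rand}\le CT^{-\alpha-1}R^{-1/2}$, which is at most $T^{-\alpha-1}$ for $R=\lceil C\log T/\log\log T\rceil$ and large $T$. □

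*Proof of Corollary 3.* Such a sampler is an $(I,\lfloor IT/p\rfloor)$-sampler, so Theorems 11 and 12 give the lower bounds. For the upper bounds, apply Theorem 9 with inefficiency $I'=(k+I)/2$ and window width $p$. Split each stage into rounds of at most $p$ queries. The total number of rounds is at most $I'T/p+k+(k+2)J$. This is at most $IT/p$ in the stated range. □

*Proof of Corollary 4.* The randomized claim follows from Theorem 1 with $k=\lceil2\gamma\rceil$.

For the deterministic lower bound, we may assume $I\le\log T$. Take $k=\lceil2I\rceil$, so that $\beta\ge1/2$. For large $T$, Theorem 12 applies and gives $T^{-\gamma}\ge\frac18(\log T)^{-(b+2)k}$. Hence $k$, and with it $I$, is $\Omega(\log T/\log\log T)$.

For the deterministic upper bound, start from the zero table and sweep with $p=\lceil T/\log T\rceil$. By Lemma 8, each sweep multiplies the error by at most $2Le^L/\log T$. Thus $O(\log T/\log\log T)$ sweeps suffice. They take $O(\log^2T/\log\log T)$ rounds, which is at most $(\log T)^b$ for large $T$. □
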